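\documentclass[reqno,12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\law}{law}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cx}{\prec_{cx}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Path Following Compression with the Optimal Gaussian Error Bound at Every Bit Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

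\begin{abstract}
Zhang and Saab proved that the error of stochastic path following compression is dominated in convex order by a Gaussian, provided that the scalar compression operator is unbiased on the whole line. Keeping the output in a small alphabet then costs a logarithmic factor and succeeds only with high probability. We give a one-pass algorithm for operators on blocks of $k\ge1$ weights that need to be unbiased only near the weights. It never leaves this neighborhood, and its trade-off between variance and radius is optimal as $k\to\infty$. The same method determines the best possible variance at every bit rate. With $R$ bits per weight, data-independent random codebooks, and weight blocks of root mean square at most $K$, it is $K^2/(2^R-2^{-R})^2$ times the largest squared column norm of the data. Blocks whose length is independent of the size of the layer come within a factor $1+\eps$ of this value, with no failure event. At one bit per weight the constant is $4/9$, whereas no fixed two-letter alphabet can go below $\pi/2$.
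\end{abstract}

\maketitle

\section{Introduction}

Post-training compression replaces the weights of a trained neural network by weights that are cheaper to store. Given calibration data $X\in\R^{m\times N}$ and a neuron $w\in\R^N$, one looks for a quantized or sparse $q$ with $Xq\approx Xw$. Path following methods \cite{LS,SPFQ,ZS} build $q$ in one pass, using each new entry to cancel part of the error $u_t$ accumulated so far.

The main theorem of Zhang and Saab \cite[Theorem 4.2]{ZS}, which builds on \cite{ALS}, concerns a random operator with $\E\T(v)=v$ and $|\T(v)-v|\le M$ for \emph{all} $v\in\R$. If each step corrects a fraction $1/C$ of the error along the current column $X_t$, then
\begin{equation}\label{eq:ZS}
u_t\cx\cN(0,\beta_tI),\qquad \beta_t=\frac{C\pi M^2}{2}\max_{i\le t}\|X_i\|^2,
\end{equation}
where $\cx$ is the convex order. An operator with finitely many outputs can be unbiased only on a bounded set, and it is said to \emph{overload} when its argument leaves that set. In \cite{ZS} overload is made unlikely by taking $C$ logarithmic in the size of the layer. For one-bit quantization of weights in $(-K,K)$, this gives $\beta_t=8\pi CK^2\max_i\|X_i\|^2$.

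For scalar alphabets, discrepancy theory removes the logarithm. Kulkarni, Reis and Rothvoss \cite{KRR} showed that unit vectors can be signed online with $O(1)$-subgaussian partial sums. Aden-Ali \cite{AA} achieved this in linear time by coupling three Gaussian fixed point walks of the kind introduced by Liu, Sah and Sawhney \cite{LSS}. For $w=0$ and the alphabet $\{\pm K\}$, that result gives $\beta_t=9K^2\max_i\|X_i\|^2$, and other weights can be treated digit by digit as in \cite{LSV}. Offline, Ercan \cite{Er} obtains the constant $6.5$ for the final sum. These results concern scalar rounding and do not identify the best variance that a given number of bits can achieve.

We make two contributions. The first, Theorem \ref{thm:main}, extends \eqref{eq:ZS} to operators on $\R^k$ whose error is dominated by $\cN(0,\sigma^2I)$, and it assumes this only on a ball around the weights. Our algorithm never overloads. The factor $C\sigma^2$ in \eqref{eq:ZS}, where $\sigma^2=\pi M^2/2$, becomes $(1+\eps)\sigma^2C^2/(2C-1)$, and the radius of the ball is about $\sigma\sqrt{k/(2C-1)}$. Neither depends on $m$ or $N$, and for every $C$ this trade-off is optimal as $k\to\infty$.

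The second contribution is the exact constant at every bit rate. Using $R>0$ bits per weight, a block length depending only on $R$ and $\eps$, and random codebooks that are independent of the input, we obtain
\begin{equation}\label{eq:rate}
\beta_t=(1+\eps)\,\frac{K^2}{(2^R-2^{-R})^2}\times(\text{largest squared column norm}).
\end{equation}
Both the weights and the column norms need only be bounded in root mean square over each block. For that class of inputs we prove a matching lower bound for all one-pass schemes. At $R=1$ the constant is $4/9$. This is smaller than the constants above, and smaller than the value $\pi/2$ below which no fixed two-letter alphabet can go, online or offline. We also prove that the codebooks must be random: deterministic ones lose a factor of at least four.

Writing the error as a combination of coupled Gaussian walks is the idea of \cite{AA,LSS}. Writing a dominated vector as a combination of Gaussians is in the spirit of Hua, Song and Tudose \cite{HST}. Our main new ingredients are a Gaussian preserving step with bounded drift (Lemma \ref{lem:kernel}) and a way to make the rare exceptional moves of many walks mutually exclusive (Lemma \ref{lem:sync}). Together they reduce the loss from a constant factor to $1+\eps$. We select codewords with a likelihood encoder \cite{SCP}, and our lower bound iterates Shannon's distortion-rate inequality, as is customary in rate-limited control (see \cite{KH}). Two offline results give guarantees of other kinds, which ours do not imply. Harbuzova, Ordentlich and Polyanskiy \cite{HOP} study the mean square error of data-independent codebooks when the whole neuron is encoded at once. The solution of the Koml\'os conjecture \cite{GFL} gives dimension-free entrywise bounds on the final error.

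Section \ref{sec:notation} fixes notation and Section \ref{sec:alg} describes the algorithm. The main theorem is proved in Section \ref{sec:theory}. Section \ref{sec:grid} applies it to scalar grids, Section \ref{sec:rate} proves \eqref{eq:rate}, and Section \ref{sec:lower} contains the lower bounds.

\section{Notation}\label{sec:notation}

As in \cite{ZS}, we analyze one layer and treat its neurons separately. Fix a block length $k$ dividing $N$. We split $w$ and $q$ into blocks $w_t,q_t\in\R^k$ and $X$ into blocks $X_t\in\R^{m\times k}$, and set
\[
u_t=\sum_{i\le t}X_i(w_i-q_i),\qquad 0\le t\le N/k .
\]
The input $(X,w)$ is arbitrary but fixed in advance. A \emph{one-pass} algorithm chooses $q_t$ before it reads block $t+1$. Leading zero blocks of $X$ cause no error, so we assume $X_1\ne0$.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The standard Gaussian measure is $\gamma$ and its density is $\varphi$. For measures, $\mu\le\nu$ means $\mu(A)\le\nu(A)$ for all Borel sets $A$. Random operators are Markov kernels. If $Z\sim\gamma$ in $\R^d$, then $\sqrt{d-1}\le\E\|Z\|\le\sqrt d$, and every $1$-Lipschitz function $f$ satisfies
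\begin{equation}\label{eq:conc}
\P\big(f(Z)\ge\E f(Z)+s\big)\le e^{-s^2/2},\qquad s\ge0.
\end{equation}

\section{Path Following with Coupled Walkers}\label{sec:alg}

The algorithm of \cite{ZS} stores $u_t$. Ours stores $n$ random vectors $G^1,\dots,G^n\in\R^m$, called \emph{walkers}. Each is exactly Gaussian, and $u_t=\sum_ja_jG^j$. Here $n$ is even, and the weights $a_j>0$ sum to one and satisfy $a_{2j-1}=a_{2j}$.

Call a Markov kernel $\kappa$ on $\R^k$ \emph{Gaussian preserving} if $g+x\sim\gamma$ whenever $g\sim\gamma$ and, given $g$, $x\sim\kappa(g)$. Step $t$ uses such a kernel, a $k\times k$ matrix $S$, and a positive number $\beta_t\ge\max\{\beta_{t-1},\|X_tS\|^2\}$. All three are deterministic functions of the first $t$ blocks of the input. For arbitrary $g_1,\dots,g_n\in\R^k$, the step must draw $(q_t,x_1,\dots,x_n)$, using fresh randomness, so that
\begin{align}
x_j&\sim\kappa(g_j)\quad\text{for every }j,\label{eq:A}\\
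w_t-q_t&=S\sum_{j=1}^na_jx_j.\label{eq:B}
\end{align}

\begin{algorithm}[h]
\caption{\textsc{Path Following with Coupled Walkers}}\label{algo}
\begin{algorithmic}[1]
\State Set $\beta_0=0$ and $G^1=\dots=G^n=0$.
\For{$t=1$ to $N/k$}
\State Read $X_t,w_t$, and determine $\kappa$, $S$, $\beta_t$ and $F=X_tS/\sqrt{\beta_t}$.
\State Draw $\zeta\sim\cN(0,(\beta_t-\beta_{t-1})I_m)$ and add $(-1)^j\zeta$ to each $G^j$.
\State Draw $\zeta'\sim\cN(0,I_k)$ and set $g_j=F^\top G^j/\sqrt{\beta_t}+(I-F^\top F)^{1/2}\zeta'$.
\State Draw $(q_t,x_1,\dots,x_n)$ satisfying \eqref{eq:A} and \eqref{eq:B}, and output $q_t$.
\State Add $X_tSx_j$ to each $G^j$.
\EndFor
\end{algorithmic}
\end{algorithm}

The difficulty is to make $q_t$ a legal compressed value. Linear error correction with gain $\alpha=1/C$ corresponds to the Gaussian preserving move $x=-\alpha g+\sqrt{2\alpha-\alpha^2}\,Z$, whose drift is unbounded. We will cap the drift, truncate the noise, and restore the Gaussian law by rare exceptional moves. The operator may be unable to carry out such a move. However, if only one walker at a time is exceptional, its move enters \eqref{eq:B} with a small weight and can be absorbed into the argument of the operator.

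For fixed $k$ and $n$, the algorithm takes $O(mN)$ real arithmetic operations apart from line 6. That line is one draw per block from a distribution whose description involves neither $m$ nor $N$. We assume exact sampling, and we do not optimize the cost of this draw, which can be very large as a function of $k$ and $\eps$.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Main Theorem}

\begin{definition}
For integrable random vectors $U,V\in\R^d$, we write $U\cx V$ if $\E f(U)\le\E f(V)$ for every convex $f:\R^d\to\R$.
\end{definition}

By Strassen's theorem \cite{St}, $U\cx V$ if and only if there is a coupling with $\E[V\mid U]=U$. When the laws depend measurably on a parameter, the coupling can be chosen to do so as well \cite{LV}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that the following holds. Let $k\ge1$, $C\ge1$, $\sigma>0$ and $0<\eps\le1$, and put
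\[
r=\sigma\sqrt{\frac{(1+\eps)k}{2C-1}}+c_0\,\sigma\sqrt{\log\frac{2kC}{\eps}} .
\]
Suppose that $\T(v)-v\cx\cN(0,\sigma^2I_k)$ for every $v$ within distance $r$ of some block $w_t$. Then Algorithm \ref{algo} can be run with $n\le(2kC/\eps)^{c_0}$ walkers so that, for every $t$:
\begin{enumerate}[(i)]
\item $u_t\cx\cN(0,\beta_tI)$, where
\[
\beta_t\le(1+\eps)\,\frac{C^2\sigma^2}{2C-1}\,\max_{i\le t}\|X_i\|^2;
\]
\item step $t$ selects an argument $v_t$ with $\|v_t-w_t\|\le r$ almost surely;
\item given $v_t$ and the past, $\law(q_t)\le(1+\eps)\law(\T(v_t))$. In particular, $q_t$ is a possible output of $\T(v_t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the kernel of Lemma \ref{lem:kernel} with $d=k$ and $\alpha=1/C$. Lemma \ref{lem:operator} supplies the remaining parameters, including $S=sI$, together with proposals that satisfy (ii) and (iii). Set $\beta_t=s^2\max_{i\le t}\|X_i\|^2$. Lemma \ref{lem:sync} mixes the proposals into a draw satisfying \eqref{eq:A} and \eqref{eq:B}, and mixing preserves (ii) and (iii). Lemma \ref{lem:invariant} then gives (i).
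\end{proof}

The quantization and pruning operators covered by \eqref{eq:ZS} satisfy the hypothesis with $k=1$ and $\sigma^2=\pi M^2/2$, by \cite[Lemma 2.6]{ALS}. For operators that are unbiased everywhere, the factor $C^2/(2C-1)$ can also be read off from the covariance recursion in \cite{ZS}. The point of Theorem \ref{thm:main} is that this factor survives the constraint (ii), however long the input is.

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:invariant}
After step $t$ of Algorithm \ref{algo}, each $G^j$ has law $\cN(0,\beta_tI)$ and $u_t=\sum_ja_jG^j$. Consequently $u_t\cx\cN(0,\beta_tI)$.
\end{lemma}

\begin{proof}
We argue by induction. Line 4 gives each walker the law $\cN(0,\beta_tI)$ and leaves $\sum_ja_jG^j$ unchanged. By \eqref{eq:B}, line 7 adds $X_t(w_t-q_t)$ to this sum.

Stack $F$ on top of $(I-F^\top F)^{1/2}$ to get a matrix $\widetilde F$ with orthonormal columns. Before line 7, the vector $\widetilde G=(G^j/\sqrt{\beta_t},\zeta')$ is standard Gaussian in $\R^{m+k}$, and $g_j=\widetilde F^\top\widetilde G$. By \eqref{eq:A}, the law of $x_j$ given $\widetilde G$ is $\kappa(g_j)$. Hence $g_j+x_j$ is standard Gaussian and independent of $(I-\widetilde F\widetilde F^\top)\widetilde G$. It follows that $\widetilde G+\widetilde Fx_j$ is standard Gaussian. Its first $m$ coordinates form the updated $G^j/\sqrt{\beta_t}$. The last claim follows from Jensen's inequality.
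\end{proof}

The next lemma relaxes the exact requirement \eqref{eq:A} to an inequality. Fix $g_1,\dots,g_n$, a ball that carries all the measures $\kappa_j=\kappa(g_j)$, and numbers $p_j>0$ with sum one. For an index $i$ and a point $x$ in the ball, a \emph{proposal for $(i,x)$} is a law of $(q_t,x_1,\dots,x_n)$ under which \eqref{eq:B} holds, $x_i=x$, and
\begin{equation}\label{eq:prop}
\law(x_j)\le(1+p_j/2)\,\kappa_j\qquad\text{for all }j\ne i.
\end{equation}

\begin{lemma}\label{lem:sync}
Given a measurable family of proposals, there is a law $\omega$ of $(i,x)$ such that drawing $(i,x)\sim\omega$ and then sampling its proposal satisfies \eqref{eq:A} and \eqref{eq:B}.
\end{lemma}

\begin{proof}
For $j\ne i$, let $\mu_j^{i,x}$ be the law of $x_j$ under the proposal for $(i,x)$, and put $\mu_i^{i,x}=\kappa_i$. Define
\[
P\big((i,x),\{j\}\times\cdot\,\big)=(1+p_j)\kappa_j-\mu_j^{i,x}.
\]
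This measure has mass $p_j$, and by \eqref{eq:prop} it is at least $p_j\kappa_j/2$. So $P$ is a Markov kernel of the form $\frac12\omega^0+\frac12P'$, where $\omega^0(\{j\}\times\cdot)=p_j\kappa_j$ and $P'$ is another Markov kernel. The law $\omega=\sum_{l\ge0}2^{-l-1}\omega^0(P')^l$ satisfies $\omega P=\omega$, and it depends measurably on any parameters.

Write $\omega_j=\omega(\{j\}\times\cdot)$, a measure of mass $p_j$. Stationarity reads
\[
\omega_j=(1+p_j)\kappa_j-p_j\kappa_j-\sum_{i\ne j}\int\mu_j^{i,x}\,\omega_i(dx).
\]
The law of $x_j$ under the mixture is $\omega_j+\sum_{i\neq j}\int\mu_j^{i,x}\,\omega_i(dx)$, which therefore equals $\kappa_j$.
\end{proof}

We now construct the kernel. For $d\ge1$, $0<\alpha\le1$ and $L\ge2$, set
\[
B=\sqrt{2\alpha-\alpha^2},\qquad \delta=e^{-L^2/2},\qquad y_0=\sqrt d+2LB/\alpha,
\]
and for $g\in\R^d$ define
\[
b(g)=-\alpha\min\Big\{1,\frac{y_0}{\|g\|}\Big\}\,g,\qquad
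E(g)=\big\{z:\ \|z\|\le\sqrt d+L,\ \langle z,g\rangle\le L\|g\|\big\}.
\]
Thus $\|b(g)\|\le\alpha\sqrt d+2LB$, and $\gamma(E(g))\ge1-2\delta$ by \eqref{eq:conc}.

\begin{lemma}\label{lem:kernel}
There is a Gaussian preserving kernel $\kappa$ on $\R^d$ such that, for every $g$, the measure $\kappa(g)$ is carried by $\{\|x\|\le2\sqrt d+3L\}$ and
\begin{equation}\label{eq:minor}
\kappa(g)\ge(1-\delta)\,\P\big(b(g)+BZ\in\cdot\,,\ Z\in E(g)\big),\qquad Z\sim\gamma.
\end{equation}
\end{lemma}

\begin{proof}
Let $g,Z$ be independent standard Gaussians and $g'=g+b(g)+BZ$. Put $\nu=\P(g'\in\cdot\,,\,Z\in E(g))$ and $\bar\alpha=1-\alpha$, so that $\bar\alpha^2+B^2=1$. We first prove
\begin{equation}\label{eq:sub}
\nu\le(1+\delta/2)\gamma.
\end{equation}
On $\{\|g\|\le y_0\}$ we have $g'=\bar\alpha g+BZ$, so this event contributes at most $\gamma$.

Suppose now that $y=\|g\|>y_0$ and $Z\in E(g)$. Then
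\[
y^2-\|g'\|^2\ge y^2-(y-\alpha y_0)^2-2BL(y-\alpha y_0)-B^2(\sqrt d+L)^2 .
\]
The right side increases with $y$, because $\alpha y_0\ge BL$. At $y=y_0$ it equals
\[
B^2\big[y_0(y_0-2L\bar\alpha/B)-(\sqrt d+L)^2\big],
\]
which is nonnegative since $y_0=\sqrt d+2L(1+\bar\alpha)/B$ and $B\le1$. Hence $\|g'\|\le\|g\|$. Moreover, $g'=\bar\alpha g+B\widetilde Z$, where
\[
\widetilde Z=Z+s\,g/\|g\|,\qquad s=\alpha(\|g\|-y_0)/B,\qquad \varphi(Z)\le e^{sL+s^2/2}\varphi(\widetilde Z).
\]
So on the event under consideration, the joint density of $(g,g')$ is at most $e^{sL+s^2/2}$ times that of two standard Gaussians with correlation $\bar\alpha$. Condition that Gaussian pair on its second member. It follows that the contribution of $\{\|g\|>y_0\}$ to $d\nu/d\gamma$ at a point $g'$ is at most
\begin{equation}\label{eq:outer}
\E\big[e^{sL+s^2/2};\ s>0,\ \|g\|\ge\|g'\|\big],\qquad\text{where now } g\sim\cN(\bar\alpha g',B^2I).
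\end{equation}
For $\tau\ge0$ let $y_\tau=\max\{\|g'\|,\,y_0+B\tau/\alpha\}$. Then
\[
\E\|g\|\le\sqrt{\bar\alpha^2y_\tau^2+B^2d}\le\sqrt d+\bar\alpha(y_\tau-\sqrt d)\le y_\tau-B(\tau+2L).
\]
By \eqref{eq:conc}, $\P(s>\tau,\ \|g\|\ge\|g'\|)\le\P(\|g\|\ge y_\tau)\le e^{-(\tau+2L)^2/2}$. Integrating this tail bound shows that \eqref{eq:outer} is at most
\[
e^{-2L^2}\Big(1+\int_0^\infty(L+\tau)e^{-L\tau}\,d\tau\Big)\le3\delta^4\le\delta/2 .
\]
This proves \eqref{eq:sub}.

It remains to add the exceptional move. The number $\delta_1=1-(1-\delta)\gamma(E(g))$ is the same for all $g\ne0$ and lies in $[\delta,3\delta]$. By \eqref{eq:sub}, the probability measure $\nu'=(\gamma-(1-\delta)\nu)/\delta_1$ satisfies $\delta\gamma\le\gamma/6\le\nu'\le\gamma/\delta$. It is orthogonally invariant, so it is the image of $\gamma$ under a map $g\mapsto\psi(\|g\|)g/\|g\|$ with $\psi$ increasing. Define $\kappa(g)$ as the right side of \eqref{eq:minor} plus the missing mass at the point $\psi(\|g\|)g/\|g\|-g$ (at $0$ if $g=0$). This kernel is Gaussian preserving.

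To bound its support, let $\Theta(y)=\gamma(\|z\|>y)$. The bounds on $\nu'$ give $\delta\le\Theta(\psi(y))/\Theta(y)\le1/\delta$. Up to a constant, the log density of $\|Z\|$ is $(d-1)\log y-y^2/2$. It decreases for $y\ge\sqrt d$ and has second derivative at most $-1$. Hence $\Theta(y+\sqrt d+L)\le\delta\,\Theta(y)$ for all $y\ge0$, and so $|\psi(y)-y|\le\sqrt d+L$. Finally, $\|b(g)+Bz\|\le2\sqrt d+3L$ for $z\in E(g)$.
\end{proof}

The last lemma builds proposals from an arbitrary operator.

\begin{lemma}\label{lem:operator}
Under the assumptions of Theorem \ref{thm:main}, take $d=k$ and $\alpha=1/C$ above. One can choose $L$, $n\le(2kC/\eps)^{c_0}$, the numbers $a_j,p_j$, and $S=sI$ with $s^2\le(1+\eps)\sigma^2C^2/(2C-1)$ so that the following holds. For all $g_1,\dots,g_n$, all $i$ and all $\|x\|\le2\sqrt k+3L$, there are a point $v$ with $\|v-w_t\|\le r$ and a proposal for $(i,x)$ with $\law(q_t)\le(1+\eps)\law(\T(v))$. Both are measurable in $(g_1,\dots,g_n,x)$.
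\end{lemma}

\begin{proof}
\emph{Parameters.} With a large absolute constant $c_1$, set
\[
h=\frac{\eps B}{100\sqrt k},\qquad \ell=2\big\lceil c_1(k/h)^5\big\rceil,\qquad L=1+\sqrt{6\log\ell},\qquad \tau=\frac1{20(\sqrt k+L)} .
\]
We use $n=\ell+4$ walkers. Of these, $\ell$ are \emph{light}, with $a_j=a:=(1-4h)/\ell$ and $p_j=1/(2\ell)$. The other four are \emph{heavy}, with $a_j=h$ and $p_j=1/8$. Define $s$ by
\[
sB=\frac{\sigma}{a(\ell-1)}\le\frac\sigma{1-5h}\le\sigma\sqrt{1+\eps}.
\]
Since $B^{-2}=C^2/(2C-1)\le C$, the bounds on $s$ and $n$ hold, and $L=O(\sqrt{\log(2kC/\eps)})$. Put
\[
v=w_t-s\Big(a_ix+\sum_{j\ne i}a_jb(g_j)\Big).
\]
We have $a_i\|x\|\le h(2\sqrt k+3L)\le BL$ and $\alpha/B=(2C-1)^{-1/2}$. Therefore
\[
\|v-w_t\|\le sB\big(\sqrt{k/(2C-1)}+3L\big)\le r
\]
if $c_0$ is large enough.

\emph{One trial.} Let $\mathcal I$ and $\mathcal H$ be the sets of light and heavy indices other than $i$. Draw $q_t=\T(v)$ and put
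\[
\eta=\frac{\ell-1}{|\mathcal I|}\cdot\frac{v-q_t}{\sigma}.
\]
As $|\mathcal I|\ge\ell-1$, we have $\eta\cx\cN(0,I)$. By Strassen's theorem we can draw $Z_j$ for $j\in\mathcal I$, conditionally i.i.d.\ given $q_t$, with $Z_j\sim\gamma$ and $\E[Z_j\mid q_t]=\eta$. Independently, draw standard Gaussians $\zeta_j$ for $j\in\mathcal H$ whose sum is zero (center an i.i.d.\ family and rescale it). Set
\[
e=\frac a{h|\mathcal H|}\sum_{j\in\mathcal I}(\eta-Z_j),\qquad Z_j=e+\zeta_j\quad(j\in\mathcal H).
\]
Then $\sum_{j\ne i}a_jZ_j=a|\mathcal I|\eta=(v-q_t)/(sB)$. Hence \eqref{eq:B} holds with $x_i=x$ and $x_j=b(g_j)+BZ_j$ for $j\ne i$.

\emph{Conditioning.} The proposal is this trial conditioned on the event
\[
\mathcal E=\{\|e\|\le\tau,\ Z_j\in E(g_j)\text{ for all }j\ne i\}.
\]
Centered i.i.d.\ vectors satisfy $\E\|\sum_{j\in\mathcal I}U_j\|^4\le3\ell^2\,\E\|U_j\|^4$. Apply this conditionally on $q_t$, and use $\E\|\eta-Z_j\|^4\le16\,\E\|Z_j\|^4\le48k^2$ and $|\mathcal H|\ge3$. This gives $\E\|e\|^4\le2k^2/(h^4\ell^2)$. Since $\tau\le1$ and $\delta\le e^{-(L-1)^2/2}=\ell^{-3}$, Markov's inequality and \eqref{eq:conc} yield
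\[
\delta+\P(\mathcal E^c)\le\frac{2k^2}{(h\tau)^4\ell^2}+\frac{2n+1}{\ell^3}\le\frac1{5\ell}.
\]
The last step holds for large $c_1$ because $k^2(h\tau)^{-4}\le20^4(1+L)^4\ell^{4/5}$. Consequently
\[
\frac1{(1-\delta)\P(\mathcal E)}\le1+\frac1{4\ell}\le1+\eps .
\]
This proves the claim about $\law(q_t)$. Together with \eqref{eq:minor}, it also proves \eqref{eq:prop} for light $j$.

For heavy $j$, note that $\varphi(z-e)\le\exp(1/20)\varphi(z)$ when $z\in E(g_j)$ and $\|e\|\le\tau$. As $\zeta_j$ is independent of $e$, the measure $\P(Z_j\in\cdot\,,\,\mathcal E)$ is at most $\exp(1/20)$ times the restriction of $\gamma$ to $E(g_j)$. Now \eqref{eq:prop} follows from $\exp(1/20)(1+\frac1{4\ell})\le1+\frac1{16}$.
\end{proof}

\section{Quantization on a Grid}\label{sec:grid}

\subsection{Choice of $\T$}
Let $k=1$, and let $\T(v)$ round $v$ without bias to one of its two neighbors in $\Delta(\mathbb Z+\frac12)$. Unless it is zero, the error has the law of $\Delta(\mathbf 1_{Z>z}-p)$ for some $z\in\R$, where $p=\P(Z>z)$. We have
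\[
\E[Z\mid\mathbf 1_{Z>z}]=\frac{\varphi(z)}{p(1-p)}(\mathbf 1_{Z>z}-p).
\]
Comparing the Gaussian measures of a square and its inscribed disc gives $(1-2p)^2\ge1-e^{-z^2/2}$, that is, $p(1-p)\le\sqrt{\pi/8}\,\varphi(z)$. So we may take $\sigma^2=\pi\Delta^2/8$. This known constant is also the optimal one for offline rounding to an unbounded grid \cite{Er}.

\subsection{Error analysis}

\begin{proposition}\label{prop:grid}
For $0<\eps\le1$ there is a one-pass algorithm with $q_t\in\Delta(\mathbb Z+\frac12)$ such that $|q_t-w_t|=O(\Delta\sqrt{\log(2/\eps)})$ almost surely and
\[
u_t\cx\cN\Big(0,\ (1+\eps)\frac{\pi\Delta^2}8\max_{i\le t}\|X_i\|^2\,I\Big)\qquad\text{for all }t.
\]
No algorithm with outputs in this grid can replace $(1+\eps)\pi/8$ by a constant below $\pi/8$.
\end{proposition}

\begin{proof}
Apply Theorem \ref{thm:main} with $C=1$. For the last claim, take $m=1$, $X_1=1$ and $w_1=0$. If $u_1\cx\cN(0,\beta)$, then $\Delta/2\le\E|u_1|\le\sqrt{2\beta/\pi}$.
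\end{proof}

\begin{remark}\label{rem:two}
For weights in $[-K,K]$, the algorithm uses $2K/\Delta+O(\sqrt{\log(2/\eps)})$ levels, whatever $N$ is. It does not give a two-letter alphabet. Such alphabets face a barrier in any case: unbiasedness on $[-K,K]$ forces both letters to have modulus at least $K$, and the argument above then gives $\beta\ge\pi K^2/2$. The next section goes below this value at one bit per weight.
\end{remark}

\section{Quantization at Any Bit Rate}\label{sec:rate}

A \emph{rate-$R$ scheme} is a one-pass algorithm whose output $q_t$ always lies in a codebook $\cC_t\subset\R^k$ with at most $2^{Rk}$ points. The codebook may depend on $q_1,\dots,q_{t-1}$ and on a random seed that is independent of $(X,w)$. Thus $q$ can be recovered from the seed and the indices of the codewords, without the calibration data.

\subsection{Choice of the codebook}
Fix $R,\eps>0$. Choose $0<R'<R''<R$ and $\theta>0$ so that $\beta_*=(2^{R'}-2^{-R'})^{-2}$ satisfies
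\[
(1+\theta)\beta_*\le(1+\eps)(2^R-2^{-R})^{-2}.
\]
In this section $k$ is large, and the terms $O(\cdot)$ and $o(\cdot)$ depend only on these fixed numbers.

Let $\mathcal P$ consist of $n_0=\lfloor2^{\lfloor Rk\rfloor}/k\rfloor$ independent points drawn from the uniform law $\mu$ on the unit ball $\mathbb B\subset\R^k$. Let $\mathcal D$ be the class of subsets of $\mathbb B$ cut out by at most $k^2$ non-strict polynomial inequalities of degree at most two. Call $\mathcal P$ \emph{good} if
\[
|\mathcal P\cap D|\ge(1-k^{-2})\,n_0\,\mu(D)\qquad\text{for all }D\in\mathcal D\text{ with }\mu(D)\ge2^{-R''k}.
\]
The relative Vapnik--Chervonenkis inequality \cite{AS} states that
\[
\P\Big(\exists D\in\mathcal D:\ \mu(D)-\frac{|\mathcal P\cap D|}{n_0}>\eta\sqrt{\mu(D)}\Big)\le4\,\Pi(2n_0)\,e^{-n_0\eta^2/4},
\]
where $\Pi(2n_0)$ is the largest number of subsets that $\mathcal D$ cuts from $2n_0$ points. Sets given by one inequality have VC dimension at most $(k+1)^2$, so Sauer's lemma gives $\Pi(2n_0)\le(2n_0+1)^{k^2(k+1)^2}=e^{O(k^5)}$. For $\eta=k^{-2}2^{-R''k/2}$, the number $n_0\eta^2$ grows exponentially in $k$. Hence $\mathcal P$ is good with probability at least $1-k^{-2}$.

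For each block, take an independent copy $\mathcal P_t$ of $\mathcal P$ conditioned to be good, and let
\[
\cC_t=\big\{K\varrho\,y:\ y\in\mathcal P_t,\ \varrho\in\{1,\dots,k\}\big\}.
\]

\subsection{Error analysis}

\begin{proposition}\label{prop:rate}
For $R,\eps>0$ there is $k_0(R,\eps)$ such that the following holds for all $k\ge k_0$, all $m$ and all multiples $N$ of $k$. There is a rate-$R$ scheme with the codebooks $\cC_t$ that, for every $X$ and every $w$ with $\max_t\|w_t\|^2\le kK^2$, satisfies
\[
u_t\cx\cN\Big(0,\ \frac{(1+\eps)K^2}{(2^R-2^{-R})^2}\,\max_{i\le t}\frac{\|X_i\|_F^2}{k}\,I\Big)\qquad\text{for all }t.
\]
\end{proposition}

\begin{proof}
By scaling, assume $K=1$. Put $\xi_t=\max_{i\le t}\|X_i\|_F^2/k$. We run Algorithm \ref{algo} with
\[
\beta_t=(1+\theta)\beta_*\xi_t,\qquad n=2k,\qquad a_j=p_j=1/n,\qquad L=\log k.
\]
Then $\delta=e^{-L^2/2}$ decays faster than any power of $k$. By Lemmas \ref{lem:invariant} and \ref{lem:sync}, it suffices to specify $S$, $\kappa$ and proposals with $q_t\in\cC_t$. The set $\mathcal P_t$ is part of the fresh randomness of the proposal. It is not inspected before $(i,x)$ has been drawn.

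\emph{Step 1: the matrix and the kernel.} The matrix $X_t^\top X_t/\xi_t$ has trace at most $k$. Round each of its eigenvalues up to the next strictly larger multiple of $\theta$, and divide by $1+\theta$. The resulting matrix $\Lambda$ satisfies
\[
X_t^\top X_t\preceq(1+\theta)\xi_t\Lambda,\qquad\tr\Lambda\le k,\qquad\Lambda\succeq\frac\theta{1+\theta}I .
\]
Thus $S=\sqrt{\beta_*}\,\Lambda^{-1/2}$ has $\|X_tS\|^2\le\beta_t$ and $\|S\|=O(1)$.

The distinct eigenvalues of $\Lambda$ are positive multiples of $\theta/(1+\theta)$ with sum at most $k$, so there are $O(\sqrt k)$ of them. Split each eigenspace into the span of the projection of $w_t$ and its orthogonal complement, and discard zero spaces. This gives an orthogonal decomposition $\R^k=V_1\oplus\dots\oplus V_J$ with $J=O(\sqrt k)$, in which $w_t$ lies in the sum $U$ of the one-dimensional pieces. Let $d_l=\dim V_l$, and let $\lambda_l$ be the eigenvalue of $\Lambda$ on $V_l$. Set
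\[
c=\frac{4^{R'}+1}{4^{R'}-1},\qquad\alpha_l=\min\Big\{1,\frac{2\lambda_l}{\lambda_l+c}\Big\},\qquad B_l=\sqrt{2\alpha_l-\alpha_l^2},
\]
and note that $\beta_*=(c^2-1)/4$.

Let $\kappa$ be the product of the kernels of Lemma \ref{lem:kernel} on the spaces $V_l$, with gains $\alpha_l$. Define $b(g)$, the set $E(g)$ and the matrix $B$ piece by piece in the same way. Then $\kappa$ is Gaussian preserving, $\kappa(g)$ is carried by $\{\|x\|\le2\sqrt k+3L\sqrt J\}$, and \eqref{eq:minor} holds with $(1-\delta)^J$ in place of $1-\delta$.

\emph{Step 2: the rate.} Define
\[
Y_l=\frac{\beta_*(\alpha_l^2+B_l^2)}{\lambda_l}\le\frac{c^2-1}{\lambda_l+c}\le c,\qquad
s_l^2=\frac{\beta_*B_l^2}{\lambda_l}\ge\frac{c(c^2-1)}{(\lambda_l+c)^2},\qquad Y=\sum_l\frac{d_l}kY_l .
\]
The function
\[
\Psi(\lambda)=\log c-1+\frac1c\Big(1+\frac{c^2-1}{\lambda+c}\Big)-\log\frac{c(c^2-1)}{(\lambda+c)^2}
\]
is increasing and concave on $[0,\infty)$, because
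\[
\Psi'(\lambda)=\frac2{\lambda+c}-\frac{c^2-1}{c(\lambda+c)^2}>0,\qquad
\Psi''(\lambda)=\frac{2(c^2-1)}{c(\lambda+c)^3}-\frac2{(\lambda+c)^2}<0 .
\]
Using $\log(1+Y)\le\log c-1+(1+Y)/c$, Jensen's inequality and $\tr\Lambda\le k$, we get
\begin{equation}\label{eq:volume}
\log(1+Y)-\sum_l\frac{d_l}k\log s_l^2\le\sum_l\frac{d_l}k\Psi(\lambda_l)\le\Psi(1)=\log\frac{c+1}{c-1}=\log4^{R'}.
\end{equation}

\emph{Step 3: the target region.} Fix $g_1,\dots,g_n$ and $(i,x)$. All walkers other than $i$ will share one noise vector $z$, so that $x_j=b(g_j)+Bz$. Then \eqref{eq:B} becomes $q_t=v-\Gamma z$, where
\[
v=w_t-\frac1nS\Big(x+\sum_{j\ne i}b(g_j)\Big),\qquad\Gamma=\frac{n-1}nSB .
\]
The component of $b(g_j)$ in $V_l$ has norm at most $\alpha_l\sqrt{d_l}+2L$, and $\|Sx\|/n=o(1)$. Hence the components of $v$ in $U$ and $U^\perp$ have norms at most
\[
\sqrt k+O(L\sqrt J)\qquad\text{and}\qquad\Big(\sum_l\frac{d_l\beta_*\alpha_l^2}{\lambda_l}\Big)^{1/2}+O(L\sqrt J),
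\]
respectively. Since $L\sqrt J=o(\sqrt k)$ and $\|\Gamma\|_F^2\le\sum_ld_ls_l^2$, the integer
\[
\varrho=\Big\lceil\big(\|v\|^2+\|\Gamma\|_F^2\big)^{1/2}+L\|\Gamma\|\Big\rceil
\]
is at most $(1+o(1))\sqrt{k(1+Y)}$. In particular, $1\le\varrho\le k$. By \eqref{eq:conc}, the set
\[
A=\big\{z:\ \|v-\Gamma z\|\le\varrho\big\}\cap\bigcap_{j\ne i}E(g_j)
\]
has $\gamma(A)\ge1-(2nJ+1)\delta$.

The map $z\mapsto(v-\Gamma z)/\varrho$ sends $A$ into $\mathbb B$. Let $V_*$ be the volume of a ball of radius $\sqrt{k-1}-L$. By \eqref{eq:volume}, a subset of $A$ of volume at least $V_*$ is sent to a set of $\mu$-measure at least
\begin{equation}\label{eq:large}
\det\Gamma\cdot\Big(\frac{\sqrt{k-1}-L}{\varrho}\Big)^k\ge2^{-R'k-o(k)}\ge2^{-R''k}.
\end{equation}

\emph{Step 4: the proposal.} Let $f=\varphi\mathbf 1_A$, and put $z_y=\Gamma^{-1}(v-\varrho y)$ for $y\in\mathcal P_t$. Choose $y\in\mathcal P_t$ with probability proportional to $f(z_y)$, and set $z=z_y$. Then $q_t=\varrho y\in\cC_t$. We must show that these weights are not all zero and that \eqref{eq:prop} holds.

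Before conditioning on goodness, the points $z_y$ have constant intensity $\iota=n_0\det\Gamma/(\varrho^k\vol\mathbb B)$ on $A$. For $h>0$, the set $A_h=\{f\ge h\}$ is defined by at most $2nJ+2\le k^2$ inequalities of degree at most two. If $\vol A_h\ge V_*$, then by \eqref{eq:large} and goodness it contains at least $(1-k^{-2})\iota\vol A_h$ of the points $z_y$. The remaining sets $A_h$ are nested, so their union has volume at most $V_*$. Centered balls maximize Gaussian measure for a given volume, so by \eqref{eq:conc} this union has Gaussian measure at most $\delta$. Integrating over $h$ gives
\[
\sum_{y\in\mathcal P_t}f(z_y)\ge(1-k^{-2})\,\iota\,(\gamma(A)-\delta)\ge(1-2k^{-2})\,\iota
\]
for every good $\mathcal P_t$. Therefore, for every Borel set $D$,
\[
\P(z\in D)\le\frac{\iota\int_Df}{(1-2k^{-2})\,\iota\,\P(\mathcal P\text{ is good})}\le\big(1+O(k^{-2})\big)\gamma(D\cap A).
\]
Since $A\subset E(g_j)$, the product form of \eqref{eq:minor} gives $\law(x_j)\le(1+O(k^{-2}))\kappa(g_j)$ for $j\ne i$. As $p_j/2=1/(4k)$, this implies \eqref{eq:prop} for large $k$.
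\end{proof}

\begin{remark}
Apply the scheme to each column of a weight matrix $W\in\R^{N\times N_1}$, using the same codebooks for all columns, and let $\beta$ be the final variance in Proposition \ref{prop:rate}. For a $1$-Lipschitz activation $\rho$, convex domination gives $\E\|\rho(XW)-\rho(XQ)\|_F^2\le\beta mN_1$. It also gives, with probability at least $1-p$,
\[
\max_{i,j}|\rho(XW)_{ij}-\rho(XQ)_{ij}|\le\sqrt{2\beta\log(2mN_1/p)} .
\]
For $R=1$ and columns of norm at most one, $\beta\le\frac49(1+\eps)K^2$. When a block has orthonormal columns, the gain used in the proof is close to $1-4^{-R}$. In the parametrization of \cite{ZS}, the optimal one-bit scheme thus runs at $C=4/3$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{The constant at rate $R$}

\begin{proposition}\label{prop:lower}
Let $m=k\ge2$, and suppose that $\alpha:=\frac k{k-1}(1-4^{-R})<1$. Consider a rate-$R$ scheme that satisfies $u_t\cx\cN(0,\beta I)$ for all $t$ whenever every $X_t$ is orthogonal and every $\|w_t\|^2=kK^2$. Then
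\[
\beta\ge K^2\,\frac{1-\alpha}{\alpha^2}\,\big(1-(1-\alpha)^{N/k}\big).
\]
If $\cC_1$ is deterministic, then $\beta\ge4K^2(1-\alpha)/\alpha^2$.
\end{proposition}

\begin{proof}
The function
\[
f_t(z)=\max_{x\in\cC_t}\big(2\langle x,z\rangle-\|x\|^2\big)=\|z\|^2-\min_{x\in\cC_t}\|z-x\|^2
\]
is convex. Shannon's bound \cite[Chapter 10]{CT} says that a set of $2^{Rk}$ points approximates $\cN(0,s^2I_k)$ with mean square error at least $ks^24^{-R}$. Hence, for a fixed codebook,
\begin{equation}\label{eq:shannon}
z\cx\cN(0,s^2I_k)\quad\Longrightarrow\quad\E f_t(z)\le\alpha(k-1)s^2 .
\end{equation}
Conditioning a Gaussian on its direction shows that the uniform law on the sphere of radius $a$ is dominated by $\cN(0,\frac{a^2}{k-1}I)$. Convex order is also preserved by independent sums.

Draw all $X_t$ and $w_t$ independently, with $X_t$ uniform on the orthogonal group and $w_t$ uniform on the sphere of radius $K\sqrt k$. For each fixed input we have $\E u_t=\E u_{t-1}=0$, so $\E q_t=w_t$. Thus $\E\langle q_t,w_t\rangle=kK^2$.

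Condition on the seed and the first $t-1$ steps. Then $\cC_t$ is fixed, and $y=X_t^\top u_{t-1}$ is uniform on a sphere and independent of $w_t$. Applying \eqref{eq:shannon} to $z=y+w_t/\alpha$ and averaging gives
\[
\E f_t(z)\le\alpha\,\E\|u_{t-1}\|^2+kK^2/\alpha .
\]
Since $q_t\in\cC_t$,
\[
\|u_t\|^2=\|y+w_t-q_t\|^2\ge\|y+w_t\|^2+2(1/\alpha-1)\langle q_t,w_t\rangle-f_t(z).
\]
Taking expectations, we obtain
\[
\E\|u_t\|^2\ge(1-\alpha)\,\E\|u_{t-1}\|^2+(1/\alpha-1)kK^2 .
\]
Iterating and using $\E\|u_{N/k}\|^2\le k\beta$ proves the first claim.

For the second claim, take $X_1=I$ and $w_1$ as above. Strassen's theorem, applied conditionally on $w_1$, gives $G\sim\cN(0,\beta I)$ independent of $w_1$ with $\E[G\mid w_1,q_1]=q_1-w_1$. As $\cC_1$ is deterministic, \eqref{eq:shannon} applies to $z=w_1/\alpha+G/2$ and yields
\[
\frac{2kK^2}\alpha-kK^2=\E\big[2\langle q_1,z\rangle-\|q_1\|^2\big]\le\E f_1(z)\le\frac{kK^2}\alpha+\frac{\alpha k\beta}4 .
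\]
Rearranging completes the proof.
\end{proof}

As $k\to\infty$, we have $(1-\alpha)/\alpha^2\to(2^R-2^{-R})^{-2}$. Let $\beta(k,R)$ be the infimum of the variances that rate-$R$ schemes with block length $k$ can guarantee for all $m$, $N$ and $t$, over all inputs with $\|w_t\|^2\le kK^2$ and $\|X_t\|_F^2\le k$. Propositions \ref{prop:rate} and \ref{prop:lower} together show that
\[
\lim_{k\to\infty}\beta(k,R)=\frac{K^2}{(2^R-2^{-R})^2}\qquad\text{for every }R>0.
\]

\subsection{The trade-off in the main theorem}

\begin{proposition}
Fix $C\ge1$ and $\sigma>0$, and let $k\to\infty$. Let $\T(v)\sim\cN(v,\sigma^2I_k)$ and $X_t=I_k$. Suppose that for every $N$ some algorithm satisfies $u_t\cx\cN(0,\beta I)$ for all $t$, together with (ii) and (iii) of Theorem \ref{thm:main} for some $\eps\le1$ and a radius with $r^2=(1+o(1))\sigma^2k/(2C-1)$. Then $\beta\ge(1-o(1))\,\sigma^2C^2/(2C-1)$.
\end{proposition}

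\begin{proof}
Given $v_t$ and the past, the vector $(q_t-v_t)/\sigma$ has law at most $2\gamma$. By the Cauchy--Schwarz inequality, its mean has norm at most $\sqrt2$ and its mean square norm is at least $k-2\sqrt k$. Put $r'=r+\sqrt2\sigma$ and $s^2=\sigma^2(k-2\sqrt k-2)$. Splitting $u_t$ into its conditional mean and its fluctuation shows that $y_t=(\E\|u_t\|^2)^{1/2}$ satisfies
\[
k\beta\ge y_t^2\ge(y_{t-1}-r')_+^2+s^2 .
\]
For $C=1$ this is enough. For $C>1$ and large $k$ we have $r'<s$. The iterates of the nondecreasing map $y\mapsto((y-r')_+^2+s^2)^{1/2}$, started at $0$, then converge to its fixed point $(r'^2+s^2)/(2r')$. The square of this fixed point is $(1+o(1))k\sigma^2C^2/(2C-1)$, and it is at most $k\beta$.
\end{proof}

\end{document}
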